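# Common knowledge in 8×8 dark chess without the draw rules is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-limited subgame solving (KLSS) replaces the common-knowledge closure of the current information set by its order-$k$ knowledge set. Zhang and Sandholm introduced it for games like dark chess, where they suspected that the closure is hard even to recognize. We confirm this on the standard 8×8 board, with the repetition and fifty-move rules replaced by a move limit so that the length $t$ of a history can grow. First, the location of a rook can be known to order $2^{\Omega(t)}$ without being common knowledge. Second, membership in the closure is PSPACE-complete. Third, membership in the order-$k$ set can be tested in time $2^{O(k)}t$, but not in time $2^{o(k)}\mathrm{poly}(t)$ under the exponential time hypothesis. The obstacle extends to solving, when safety means that no margin is negative. We construct blueprints that admit a safe gain of $1/2$ at one opponent information set, of which $k$-KLSS obtains nothing unless $k$ is exponential in $t$. Deciding whether a given blueprint admits such a gain is PSPACE-hard. All the lower bounds come from one construction with eleven pieces.

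## 1 Introduction

*Subgame solving* improves a precomputed strategy, the *blueprint*, during play. In imperfect-information games, the standard safe methods [2, 3, 7] operate on the *common-knowledge closure* of the current information set. Zhang and Sandholm [13] proposed to keep only knowledge of order $k$, and used the case $k=1$ to build a strong agent for *dark chess*. They remarked that, in such games, chains of knowledge can be long and membership in the closure may be hard to test. Their later, superhuman agent also uses only low-order knowledge [14]. That paper exhibits two positions joined by nine levels of reasoning, and leaves open whether common knowledge can be decided efficiently.

How far could these agents be pushed toward common-knowledge solving? The board is fixed, so there are only constantly many positions. One might therefore hope that a moderate order of knowledge captures the whole closure, or that a dynamic program over positions recognizes it.

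We show that both hopes fail once the draw rules no longer bound the length $t$ of a history. The order needed can be $2^{\Omega(t)}$, which is optimal up to the constant in the exponent. Recognizing the closure is PSPACE-complete. For intermediate orders, the cost of recognition is exponential in $k$, assuming the exponential time hypothesis.

A solver might avoid recognition altogether, for example by working with a convenient superset of the closure. We therefore also prove lower bounds for the solving task. For suitable blueprints, gaining at one information set of the opponent without losing at another requires changing the strategy exponentially far away. It is PSPACE-hard to decide whether such a gain is possible.

The results are asymptotic and worst-case. With the official draw rules the game is finite, and our construction is far too long to give a bound for it. Our histories are legal but are not good play. Our statements about safety concern margins, the criterion that resolving and maxmargin use, and not exploitability in the full game.

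## 2 Notation and definitions

*Dark chess* [13] has the board, initial position and moves of chess. There is no check, and a player wins by capturing the opposing king. After every ply, each player observes their own pieces and the contents of the squares to which those pieces could move. The special rules for what pawns see will not matter. We use only that observations are functions of the position, which includes castling and en passant rights, and that a player knows when they capture. In particular, each player knows how many pieces the other has.

**Throughout, the repetition and fifty-move rules are replaced by a limit of $T$ plies, after which the game is drawn.** White (she) receives $1$ for a win, $0$ for a draw and $-1$ for a loss. Black (he) minimizes.

A *history* is a legal move sequence from the initial position. For nonterminal histories, write $h\sim_W h'$ if White's moves and observations are the same in both, and define $\sim_B$ likewise. The equivalence classes are the *infosets*. If two histories are indistinguishable to a player, so are their prefixes of any given length.

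The *distance* between two histories is the least number of $\sim_W$ and $\sim_B$ steps joining them. As in [13], the *order-$k$ knowledge set* $I^k$ of an infoset $I$ consists of the histories within distance $k-1$ of $I$. The *common-knowledge closure* $I^\infty$ is the union of these sets. None of them depends on $T$, provided that $T$ exceeds the length of the histories. We write $\overline S$ for the set of histories extending a member of $S$.

Let $x$ be a blueprint for White, and let $x(h)$ be the probability that she plays her moves in $h$. A *refinement* at a White infoset $I$ is a strategy $x'$ that agrees with $x$ outside $\overline{I^\infty}$. For odd $k$, it has *order $k$* if it agrees with $x$ outside $\overline{I^k}$.

Let $J\subseteq I^\infty$ be a Black infoset that $x$ can reach. Let $u^*(x'|J)$ be White's expected payoff when $h\in J$ is drawn in proportion to $x(h)$, White continues with $x'$, and Black best-responds. The *margin* at $J$ is $u^*(x'|J)-u^*(x|J)$. A refinement is *$\eta$-safe* if every margin is at least $-\eta$, and *safe* if it is $0$-safe.

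## 3 Common knowledge in earlier work

Resolving [3] and maxmargin [7] compute safe refinements. A single exact run of $k$-KLSS [13], with either objective, computes a safe refinement of order $k$. Combining runs at different infosets can destroy safety. Zhang and Sandholm [13] and Liu et al. [6] give ways to restore it. Our bounds concern what even a single run can gain.

Hardness results are known for games designed for the purpose. Solinas et al. [10] construct games in which finding a history consistent with a public state is FNP-complete. The closest result to ours is by Berwanger and van den Bogaard [1]. They view the closure as an iterated finite-state transduction, and construct a fixed cooperative game in which every winning strategy is PSPACE-hard to compute. We take from them the idea that the history is a tape and a chain of indistinguishable histories is a computation. A related idea underlies Wrochna's hardness results for reconfiguration in bounded bandwidth [12]. The propagation argument of Section 4.4 is in the spirit of Rubinstein's e-mail game [8] and of the $N$-matching pennies game of [13].

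The difficulty here is that we cannot design the game. We also cannot enlarge the board, as in the classical hardness result for chess [4]. Moreover, the closure includes every unseen deviation by either player, then every deviation unseen from there, and so on. The players' actual observations must force all these histories to obey the intended computation.

## 4 Lower bounds for dark chess

In this section we state our main theorem and derive the lower bounds from it. Omitted proofs are in Appendix A.

**Definition 1.** A *machine* $M$ on $n$ bits has a set $Q$ of at most six states, a nonempty set $Q_0\subseteq Q$ of start states, and functions $\tau_1,\dots,\tau_n:Q\times\{0,1\}\to Q\times\{0,1\}$. Started in $q\in Q_0$, it passes once from left to right over a *tape* $z\in\{0,1\}^n$. At position $\ell$ it uses $\tau_\ell$ to update its state and overwrite $z_\ell$. The resulting tape is $F_q(z)$.

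**Definition 2.** The undirected graph $G_M$ has vertex set $\{0,1\}^n\times(\{\mathrm{out},\mathrm{in}\}\cup Q_0)$. Its edges are those of the paths

$$(z,\mathrm{out}),\quad (z,\mathrm{in}),\quad (z,q),\quad (F_q(z),\mathrm{out})$$

for all $z$ and $q\in Q_0$. We abbreviate $(z,\mathrm{out})$ to $[z]$.

```
8 | .  .  .  .  N  K  .  k
7 | r  R  .  .  .  .  .  r
6 | R  :  :  :  :  Y  :  .
5 | .  :  :  :  :  :  :  .
4 | .  :  :  :  :  :  :  .
3 | .  :  :  :  :  :  :  .
2 | .  X  :  :  :  :  :  .
1 | r  .  .  .  .  .  .  R
    a  b  c  d  e  f  g  h
```

*Figure 1: The base position, with White to move. Capital letters are White's pieces. X and Y are White rooks. Colons are empty squares of the arena (Section 5).*

**Theorem 3.** *For every machine $M$ on $n$ bits, there are a set $H$ of nonterminal histories of one even length $t=O(n)$, a labelling of $H$ by vertices of $G_M$, and a White infoset $I_v\subseteq H$ with label $v$ for each vertex $v$, such that:*

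1. *$H$ is closed under $\sim_W$ and $\sim_B$.*
2. *Histories related by $\sim_W$ have equal labels. Histories related by $\sim_B$ have equal or adjacent labels.*
3. *For each edge $vv'$, some Black infoset meets both $I_v$ and $I_{v'}$.*
4. *A history ends in the base position if the tape of its label ends in $0$. Otherwise it ends in that position with the f6 rook on g6.*
5. *From $M$ and $z$, one can compute in polynomial time a history $h_z\in I_{[z]}$ whose Black infoset contains only the label $[z]$.*

**Lemma 4.** *Let $v,v'$ be at distance $d\ge1$ in $G_M$. If $k<2d$, then $I_v^k$ contains no history labelled $v'$. If $d$ is finite, then $I_{v'}\subseteq I_v^{2d+1}$.*

*Proof.* A shortest path of histories alternates between the two relations. By (1) and (2), it needs $d$ Black steps to reach the label $v'$, so its length is at least $2d-1$. By (3), alternating $d$ Black steps with $d$ White steps reaches any member of $I_{v'}$ from $I_v$. ∎

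### 4.1 Exponentially many orders of knowledge

**Theorem 5.** *There is a constant $c>0$ with the following property. For arbitrarily large $t$, there is a White infoset $I$ at ply $t$ such that, for all $k\le 2^{ct}$, every history in $I^k$ ends with a White rook on f6, but some history in $I^\infty$ does not.*

*Proof.* Let $M$ add one modulo $2^n$, with the least significant bit first. Its state is the carry. Then $G_M$ is a cycle of length $3\cdot2^n$. If $z$ represents $2^{n-2}$, the nearest vertex to $[z]$ whose tape ends in $1$ is at distance $3\cdot 2^{n-2}$. Take $I=I_{[z]}$ and apply Lemma 4 and (4). ∎

There are $2^{O(t)}$ histories of length $t$, so order $2^{O(t)}$ always suffices.

### 4.2 Recognizing the closure

**Theorem 6.** *Let $I$ denote White's infoset at $h$. The following problems are PSPACE-complete:*

1. *given $h$ and $h'$, decide whether $h'\in I^\infty$;*
2. *given $h$, decide whether every history in $I^\infty$ ends with a White rook on f6.*

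The agents of [13, 14] track sets of positions. The second problem shows that hardness persists when we ask only which positions occur in the closure.

### 4.3 The cost of raising the order

The *exponential time hypothesis* [5] implies that satisfiability of a 3-CNF $\varphi$ with $N$ variables cannot be decided in time $2^{o(N)}\mathrm{poly}(|\varphi|)$.

**Theorem 7.** *Given $k$ and histories $h,h'$ of length $t$, one can decide in time $2^{O(k)}t$ whether $h'\in I^k$, where $I$ is White's infoset at $h$. With $k$ in unary, the problem is NP-complete. Under the exponential time hypothesis, it has no $2^{o(k)}\mathrm{poly}(t)$-time algorithm.*

Thus, the first step of $k$-KLSS already has a cost exponential in $k$, even if the knowledge set is represented implicitly through a membership test.

### 4.4 Safe improvement can require exponential order

**Theorem 8.** *There is a constant $c>0$ such that, for arbitrarily large move limits $T$, there are a blueprint, a White infoset $I$, and a Black infoset $J$ meeting $I$ for which:*

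1. *some safe refinement at $I$ has margin $1/2$ at $J$;*
2. *for every odd $k\le2^{cT}$ and every $\eta\ge0$, every $\eta$-safe refinement of order $k$ changes White's move at $I$ with probability at most $(k+1)\eta$, and has margin at most $(k+1)\eta$ at $J$.*

In particular, $k$-KLSS at $I$, with resolving or maxmargin, returns the blueprint's move for all these $k$. The next result applies to any method of refinement.

**Theorem 9.** *Suppose we are given $T$ in unary, a history $h$, and a blueprint that is a uniform mixture of pure strategies specified by a circuit. Let $I$ and $J$ be White's and Black's infosets at $h$. It is PSPACE-hard to distinguish between the following cases:*

1. *some safe refinement at $I$ has margin $1/2$ at $J$;*
2. *every safe refinement at $I$ plays the blueprint's move at $I$ and has margin $0$ at $J$.*

Both proofs append an ending with bare kings, which amounts to matching pennies. Adjacent White infosets play opposite sides of the penny under the blueprint. A change at one of them is safe only if its neighbors compensate, so the change must spread through a whole component of $G_M$.

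## 5 How the simulation works

The *arena* is the rectangle with files b–g and ranks 2–6. The other squares form the *rim*. Let $R_r$ be the set of arena squares on rank $r$. In Figure 1, we call the rooks on h1 and b7 the *inspectors*, and the rook on a7 the *shuttle*. Unless stated otherwise, Black answers each White move by moving the shuttle between a7 and a8.

Black watches the rim, while White stores information in the files of X and Y. The inspectors prove to Black that certain arena squares are empty. This constrains White's hidden moves without revealing them.

### 5.1 Inspections

Let $U$ be a subset of the arena that contains each of $R_3,R_4,R_5$ either entirely or not at all. An *inspection of $U$* consists of the following White moves, in a fixed order.

1. For each $r\in\{3,4,5\}$ with $R_r$ disjoint from $U$, play h1–h$r$–a$r$–h$r$–h1.
2. For each arena square $i2\notin U$, play h1–$i1$, then up the file to any reachable arena square, then back to $i1$, then to h1.
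3. For each arena square $i6\notin U$, play b7–$i7$, then down the file to any reachable arena square, then back to $i7$, then to b7. Omit the first and last moves if $i$ is the b-file.

We call a move into the arena in items 2 and 3 a *dip*. An inspection is possible exactly when the arena is empty outside $U$. It has an even number of White moves and restores the position.

The *calibration* starts from the base position. It consists of the moves

> 1\. Rb7–c7 Ra1–b1 2. Rc7–b7 Rb1–e1 3. Rb7–c7 Re1–f1 4. Rc7–b7 Rf1–a1,

followed by an inspection of $\{\mathrm{b2},\mathrm{f6}\}$.

### 5.2 Instructions

Between instructions, X is on rank 2, Y is on rank 6, and the other pieces are as in Figure 1. The *state* is the pair of files of X and Y.

Each instruction in Table 1 prescribes *hidden moves*, made alternately by X and Y, with X first. Each hidden move must end in the listed set. Over the whole sequence of instructions, let $S_m$ be the set for the $m$th hidden move, with $S_{-1}=\{\mathrm{b2}\}$ and $S_0=\{\mathrm{f6}\}$. The $m$th hidden move is followed by an inspection of $S_{m-1}\cup S_m$.

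*Table 1: Instructions. Here $i\ne j$ are arena files, and $A,B$ are sets of arena files.*

| instruction | sets for X | sets for Y |
|---|---|---|
| $\mathrm{keep}(A,B)$ | $R_3,\ \{i2:i\in A\}$ | $R_5,\ \{i6:i\in B\}$ |
| $\mathrm{fork}_X(i,j)$ | $R_3,\ R_4\cup\{i2\},\ R_3\cup\{j2\},\ R_4,\ R_3,\ R_2$ | $R_5,R_6,R_5,R_6,R_5,R_6$ |
| $\mathrm{fork}_Y(i,j)$ | $R_3,R_2,R_3,R_2,R_3,R_2$ | $R_5,\ R_4\cup\{i6\},\ R_5\cup\{j6\},\ R_4,\ R_5,\ R_6$ |
| $\mathrm{cut}$ | $R_3,R_2,R_4,R_2$ | $R_5,\ R_3\cup(R_6\setminus\{\mathrm{d6}\}),\ R_5,\ R_6$ |

Any three consecutive sets $S_m$ are pairwise disjoint, including across the boundary between instructions.

There is one further instruction, the *peek*:

> 1\. Rh1–g1 Ra7–a8 2. Rg1–h1 Ra8–c8 or Ra8–d8 3. Rh1–g1 R–a8 4. Rg1–h1 Ra8–a7.

We require that neither X nor Y is on the file that Black chooses. Every instruction has an even number of White moves, so the shuttle is on a7 whenever a peek begins.

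A *program* is a list of instructions ending with $\mathrm{keep}(\{\mathrm b\},\{\mathrm f,\mathrm g\})$. A history *follows* the program if it reaches the base position after 94 plies, in any way, and its remainder consists of the calibration and the instructions. Appendix B gives one such opening.

**Lemma 10.** *If $h$ follows a program and $h'\sim_W h$ or $h'\sim_B h$, then $h'$ follows the same program.*

**Lemma 11.** *Among histories following a given program, each player's observations from ply 94 onward are determined by that player's own moves.*

Lemma 10 lets us reason about programs without considering other chess moves. In Appendix A.3, we use forks, keeps and cuts to run an automaton with sixteen states. A peek forbids one chosen pair of states from occurring in the same Black infoset. Together, these operations produce $G_M$.

## 6 Conclusions and future research

Without its draw rules, dark chess on the standard board has closures that are PSPACE-complete to recognize and knowledge chains of exponential length. For suitable blueprints, the far end of such a chain determines whether a change of move is safe. In the worst case, therefore, no subexponential order makes KLSS equivalent to common-knowledge solving in this game.

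Several questions remain:

1. Determine the largest finite distance under the official draw rules.
2. Determine whether long chains survive when both players are restricted to near-optimal play, or when margins include the gifts of reach subgame solving [2].
3. Extend the construction to Kriegspiel and reconnaissance blind chess.

## A Proofs

### A.1 Lemma 10

**Case $h'\sim_W h$.** White's pieces and moves are the same in both histories. From ply 94 of $h$ onward, she sees all three Black rooks, except while the shuttle is on c8 or d8:

- The a6 rook sees the shuttle on a7 or a8.
- At least one inspector is on its home square, from which it sees h7.
- The rook on a1 is seen from a6, or by an inspector on the a-file. During its calibration tour it is seen from h1.

White knows that Black has four pieces, so the remaining one is his king. Each Black move of the calibration changes the set of squares holding his rooks. Hence, in $h'$, these moves are the prescribed ones and the king stays put.

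During the calibration, White sees or occupies every square except h8. She sees ranks 1, 2, 6 and 7 in the base position, and ranks 3–5 during the inspection. She sees a8 from a6, the squares b8, c8, d8 from b7, c7, d7, and g8 from f8. So Black's king is on h8, and $h'$ has the base position at ply 94.

Every later Black move is identified by the three visible rooks, except for the second move of a peek. After that move, White sees that a7, a8 and b8 are empty and that her knight is still on e8. So the shuttle is on c8 or d8. If X or Y were on its file, she would see it, which she does not in $h$. Thus $h'$ follows the program.

**Case $h'\sim_B h$.** Black's pieces and moves are the same in both histories, so no capture occurs after ply 94. Between consecutive White moves, Black makes two observations. In $h$, these have the following properties.

(a) When an inspector leaves a rim square, Black sees that square empty. When it arrives on a rim square, he sees a rook there. The rooks on a1 and h7 see all of this except a departure from b7 along the rank. That departure is seen by the shuttle, which is on a7 in at least one of the two observations.

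(b) After a hidden move or a dip, Black sees or occupies every rim square except f8. The a1 rook sees a2–a6 and b1–h1. The h7 rook sees h1–h6 and b7–g7. The king sees g8. The shuttle occupies a7 and a8 in turn, and sees b8–e8 from a8.

The same observations occur in $h'$.

*Inspections.* Suppose that an inspection is due and the rim in $h'$ is as in $h$. By (a), each prescribed move between rim squares is made in $h'$. At a dip, (a) shows that the inspector moved. By (b), and because f8 is occupied, it ended in the arena.

On the next move, a rook appears on the square that the inspector left. There is no other White rook on that rank and none on rank 8. The inspector is the nearest piece on the arena side of the file. So it is the inspector that returned. Hence $h'$ contains a genuine inspection, and the arena is empty outside the inspected set.

*Calibration.* During the first four moves, Black sees all of rank 7, so only the b7 rook moves. He sees rooks on a6, b7 and h1. From b1, e1 and f1, he sees the rook on b2, the knight on e8 and the rook on f6. White has seven pieces, so the remaining one is her king.

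The argument for inspections now applies even though we have not yet located that king. Indeed, no dip can end on f8: there is no dip from f7, and the dip from f1 is blocked on f6. So the king does not move during the calibration and is not in the arena. By (b), it is on f8. Thus $h'$ has the base position at ply 94.

*Instructions.* We show by induction that, before the $m$th hidden move, the rim is as in $h$ and the arena rooks are on squares

$$p_{m-2}\in S_{m-2},\qquad p_{m-1}\in S_{m-2}\cup S_{m-1}.$$

This holds for $m=1$. By (b), the hidden move changes no rim square other than possibly f8. A king move from f8 would end on a visible square. So the move starts and ends in the arena.

The inspection that follows shows that both arena rooks are now in $S_{m-1}\cup S_m$, which is disjoint from $S_{m-2}$. Therefore the rook on $p_{m-2}$ moved, to some $p_m\in S_{m-1}\cup S_m$. The other rook did not move, so $p_{m-1}\in S_{m-1}$. This completes the induction step.

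During a peek, White's moves are forced by (a), and Black sees that his chosen file is empty. Finally, if the last hidden move is the $m$th, then $S_{m-1}=\{\mathrm{b2}\}$ is occupied by the other rook, so $p_m\in S_m$. Thus $h'$ follows the program. ∎

### A.2 Lemma 11

The first four moves of the calibration are the same in all these histories. After them, Black sees into the arena only in a peek, when he sees an empty file. White's pieces on the rim are determined by the ply number. So Black's observations depend only on his moves.

Black's position is determined by the ply number, except for the choice between c8 and d8. If X or Y is on one of those files, the choice is forced. Otherwise White sees neither square. So her observations depend only on her moves. ∎

### A.3 Theorem 3

The legality of White's prescribed moves does not depend on Black's choices in peeks, and both of his choices are always legal. Call a list of White moves that carries out the program a *run*. A run and a list of peek choices give a history following the program exactly when each chosen file is free of X and Y.

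**Effects of the instructions.** A hidden move can be horizontal only if two consecutive sets for the same rook meet a common rank. In Table 1, this permits only $i2$–$j2$ and $i6$–$j6$ in the forks. In keeps and forks, X and Y use disjoint ranges of ranks and cannot obstruct each other. Therefore:

- $\mathrm{keep}(A,B)$ preserves the state, and can be completed exactly when the state is in $A\times B$.
- $\mathrm{fork}_X(i,j)$ can always preserve the state. Its only other possible effect is to take X from file $i$ to file $j$, which is possible wherever Y is. The same holds for $\mathrm{fork}_Y$ with the rooks exchanged.

In a cut, the rooks can obstruct each other only if they share a file. If that file is not d, then Y can make its second move to rank 6 and stay above X throughout. If it is d, then Y must go to d3, and X cannot pass from d2 to d4. Therefore:

- $\mathrm{cut}$ preserves the state, and can be completed exactly when the state is not $(\mathrm d,\mathrm d)$.

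**Derived operations.** Let $\mathrm{move}_X(i,j)$ be $\mathrm{fork}_X(i,j)$ followed by a keep that excludes only file $i$ for X. It forces X from file $i$ to file $j$ and changes nothing else. Define $\mathrm{move}_Y$ likewise.

Suppose that no run currently uses file d, and that $i,j\ne\mathrm d$. To *delete* the state $(i,j)$, perform

$$\mathrm{move}_X(i,\mathrm d),\quad \mathrm{move}_Y(j,\mathrm d),\quad \mathrm{cut},\quad \mathrm{move}_X(\mathrm d,i),\quad \mathrm{move}_Y(\mathrm d,j).$$

This cannot be completed from $(i,j)$ and preserves every other current state.

Call the sixteen states in $\{\mathrm b,\mathrm e,\mathrm f,\mathrm g\}^2$ *storage states*. Suppose that all runs are in storage states, and let $s=(i,j)$ and $s'=(i',j')$ be distinct storage states.

To *link* $s$ to $s'$:

1. Perform $\mathrm{fork}_X(i,\mathrm c)$ and $\mathrm{fork}_Y(j,\mathrm c)$.
2. Delete every resulting state with exactly one coordinate c.
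3. Perform $\mathrm{move}_X(\mathrm c,i')$ and $\mathrm{move}_Y(\mathrm c,j')$.

Only $s$ can lead to $(\mathrm c,\mathrm c)$. So every state can stay where it is, and the only other possibility is to go from $s$ to $s'$. Linking and then deleting $s$ *merges* $s$ into $s'$.

To *separate* $s$ from $s'$:

1. Perform $\mathrm{fork}_X(i,\mathrm c)$ and $\mathrm{fork}_Y(j',\mathrm c)$.
2. Delete $s$, $s'$, and all resulting states that use file c except $(\mathrm c,j)$ and $(i',\mathrm c)$.
3. Perform $\mathrm{move}_Y(\mathrm c,\mathrm d)$, a peek, $\mathrm{move}_X(\mathrm c,i)$ and $\mathrm{move}_Y(\mathrm d,j')$.

At the peek, a run that began in $s$ is in $(\mathrm c,j)$, and a run that began in $s'$ is in $(i',\mathrm d)$. All other runs are in their original states. Thus Black's choice of file c rules out exactly $s$, and his choice of file d rules out exactly $s'$. Afterwards every state is restored.

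**The program.** A *control* is an element of $\{\mathrm{out},\mathrm{in}\}\cup Q$, so there are at most eight. First, use links to let White choose among storage states representing out, in, and the elements of $Q_0$. Then, for $\ell=1,\dots,n$, perform the following *layer*.

1. Link the state of each current control $\gamma$ to its own unused storage state. The two states now represent $(\gamma,0)$ and $(\gamma,1)$. This uses at most sixteen states.
2. Separate every two distinct current states, except for the pairs
   - $(\mathrm{out},\sigma)$ and $(\mathrm{in},\sigma)$;
   - $(\mathrm{in},\sigma)$ and $(q,\sigma)$;
   - $(q,\sigma)$ and $(\mathrm{out},\sigma')$, where $\sigma'$ is the bit written by $\tau_\ell(q,\sigma)$.
3. If $\ell<n$, merge the states that have the same next control. The controls out and in stay fixed, and $(q,\sigma)$ passes to the machine state given by $\tau_\ell(q,\sigma)$.

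After layer $n$, merge the states that have the same bit. Relocate the two survivors, through unused states if necessary, to $(\mathrm b,\mathrm f)$ for bit $0$ and $(\mathrm b,\mathrm g)$ for bit $1$. End with the required keep.

Each layer has bounded length, so $t=O(n)$. Let $H$ be the set of histories following this program. A run chooses an initial control $\gamma$ and bits $z_1,\dots,z_n$, and every such choice is possible. Label its histories $(z,\gamma)$.

For each vertex $v$, fix a list $w(v)$ consisting of White's moves in the opening of Appendix B and one run with label $v$. This list can be computed layer by layer in polynomial time. By Lemma 11, the histories in $H$ with that opening and these White moves lie in one White infoset, which we call $I_v$.

**The five properties.** Property (1) is Lemma 10, and (4) holds by construction. The label depends only on White's moves, which gives the first half of (2).

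Two runs can share a list of peek choices exactly when their states form a separated pair in no layer. By step 2, this happens in precisely the following cases:

- Their initial controls are both out, both in, or both in $Q_0$, and their states agree in every layer. Then their labels are equal.
- Their labels are $(z,\mathrm{out})$ and $(z,\mathrm{in})$.
- Their labels are $(z,\mathrm{in})$ and $(z,q)$.
- Their labels are $(z,q)$ and $(F_q(z),\mathrm{out})$.

The last three cases are the edges of $G_M$. This proves the second half of (2). With Lemma 11, it also proves (3) and that each $I_v$ is nonempty.

For (5), rank the controls as $\mathrm{out}<\mathrm{in}<Q$, with all elements of $Q$ tied. Against $w([z])$, let Black rule out the higher-ranked state of each separated pair. In a tie, he rules out a state that $w([z])$ does not use. This defines $h_z\in I_{[z]}$.

In layer 1, every in-state is separated from an out-state, and every $Q$-state from an in-state. So only labels with control out survive. None of these is adjacent to $[z]$, and (2) completes the proof. ∎

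### A.4 Theorem 6

A nondeterministic algorithm can walk through $I^\infty$ while storing two histories. Since NPSPACE equals PSPACE [9], and PSPACE is closed under complement, both problems are in PSPACE.

For hardness, we reduce from the PSPACE-complete problem [11] of evaluating

$$\Phi=\mathsf Q_Ny_N\cdots\mathsf Q_1y_1\,\varphi,$$

where $\varphi$ is a CNF. The tape holds an $N$-bit counter for each literal occurrence, arranged clause by clause. Each counter has its least significant bit first, and its $j$th bit represents $y_j$. After the counters come pairs of bits $(f_1,s_1),\dots,(f_N,s_N)$, and finally an answer bit. The machine has one start state and computes a map $F$ as follows.

*Counters.* The machine increments every counter modulo $2^N$. At the same time it evaluates $\varphi$, reading each literal from the old value of its own counter. It stores a carry bit and one of three conditions: an earlier clause failed, the current clause is not yet satisfied, or the current clause is satisfied. These are six states. It leaves the counters holding a truth value.

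*Pairs.* From here on, the machine either holds a truth value or is idle. When idle, it changes nothing. When it reaches pair $j$ holding a value, it flips $f_j$ and proceeds according to the old $f_j$.

- If $f_j$ was $0$, it writes its value in $s_j$ and becomes idle.
- If $f_j$ was $1$, it combines its value with $s_j$, by OR if $\mathsf Q_j=\exists$ and by AND otherwise. It resets $s_j$ to $0$ and keeps the result.

This needs at most five states. States can be reused because the transitions depend on the position.

*Answer.* If the machine arrives holding the value true, it sets the answer bit to $1$. Otherwise it leaves that bit unchanged.

Start from the zero tape, and number the passes $r=0,\dots,2^N-1$. Pass $r$ evaluates $\varphi$ at the bits of $r$. By induction on $j$, a value leaves pair $j$ exactly when $2^j$ divides $r+1$. That value is $\mathsf Q_jy_j\cdots\mathsf Q_1y_1\varphi$, with the remaining variables taken from $r$, and the pair is then $(0,0)$.

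Let $z^*=0\cdots01$. If $\Phi$ is true, then $F^{2^N}(0)=z^*$, so $[0]$ and $[z^*]$ are connected.

If $\Phi$ is false, the orbit of $0$ is periodic and its answer bit is always $0$. Vertices in the same component of $G_M$ have tapes whose forward orbits meet. Since $F$ never resets the answer bit, every tape in the component of $[0]$ ends in $0$.

Take $h=h_0$ and $h'=h_{z^*}$. By Theorem 3 and Lemma 4, the first problem has answer yes exactly when $\Phi$ is true, and the second exactly when $\Phi$ is false. ∎

### A.5 Theorem 7

**Upper bound.** We have $h'\in I^k$ exactly when there is an alternating chain

$$h=g_0\sim_W g_1\sim_B g_2\sim_W\cdots g_k=h',$$

with repetitions allowed. For unary $k$, this chain is an NP certificate.

Legality and indistinguishability can be checked one ply at a time from the current positions and moves. So it suffices to maintain, for each ply, the set of $(k+1)$-tuples of positions reachable by prefixes of such chains. The numbers of positions and moves are constants, so each ply takes time $2^{O(k)}$.

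**Lower bound.** Let $\varphi$ be a 3-CNF with $N$ variables. The tape holds one $N$-bit register per clause, followed by an answer bit. Regard a register as an element of $\mathbb F_2[y]/(y^N)$, with the constant coefficient first. The machine has three start states, which compute the following maps on disjoint sets of states.

1. Add $1$ to every register. This needs one state.
2. Multiply every register by $1+y$. This needs two states, to remember the preceding bit.
3. Flip the answer bit if every clause is satisfied by its own register. This needs the three conditions from Appendix A.4.

Each map applies a single bijection to all registers. Hence the registers are equal to one another throughout the component of $[0]$. If $\varphi$ is unsatisfiable, no edge of this component changes the answer bit. So the component omits $[z^*]$, where again $z^*=0\cdots01$.

Suppose that $\varphi$ is satisfiable. The powers $(1+y)^j$ with $0\le j<N$ form a basis. By Horner's rule, at most $2N$ applications of the first two maps put a satisfying assignment in every register. Apply the third map, then traverse the earlier steps backward with the answer bit set. This reaches $[z^*]$ within $3(4N+1)$ edges.

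By Lemma 4, $\varphi$ is satisfiable exactly when $h_{z^*}\in I_{[0]}^k$ for $k=24N+7$. The histories have polynomial length, which gives both lower bounds. ∎

### A.6 Theorems 8 and 9

Let $M$ have one start state $q$. Suppose that $F_q$ always flips the first bit and preserves the last bit. Let $V$ be the set of vertices whose tapes end in $0$. It is a union of components of $G_M$.

Give $(z,\mathrm{out})$ and $(z,q)$ the color $z_1$, and give $(z,\mathrm{in})$ the color $1-z_1$. This is a proper two-coloring. We may also *mark* one vertex of $V$ of color $0$.

**The blueprint.** Appendix B gives a sixteen-move ending from the base position. It leaves only White's king on c6 and Black's king on a8. Set $T=t+35$, so that three plies remain after this ending.

For $v\in V$, define a pure strategy as follows.

1. Play $w(v)$ and then White's moves in the ending. If $v$ is marked, replace her last move, d5–c6, by d5–c5.
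2. Move the king to b6 if $v$ has color $0$, and to c7 if it has color $1$.
3. Capture Black's king if possible.

If a listed move is ever illegal, play the first legal move in a fixed order from then on. The blueprint $x$ is the uniform mixture of these strategies. A polynomial-size circuit computes the move from $v$ and White's observations.

Let $\hat I_v$ be the White infoset reached from $I_v$ by the ending prescribed for $v$. In every history of $\hat I_v$, White has captured fifteen pieces and has just lost her knight on a8. So Black has only his king, and it is on a8. Black does not see whether White's king went to c5 or c6.

**Black's infosets.** Let $J$ be a Black infoset meeting $\hat I_v$. Suppose either that Black's last sixteen moves are the listed ones, or that the component of $v$ has no mark. We claim that $J$ contains at most two histories with positive blueprint probability. Each has probability $1/|V|$ and lies in some $\hat I_{v'}$ with $v'$ equal or adjacent to $v$.

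To see this, take $g\in J\cap\hat I_v$, and let $g'\in J$ be consistent with the pure strategy for $v'$. Their prefixes of length $t$ lie in $H$. Black's moves agree, and all the pure strategies share an opening, so the first 94 plies agree. The rest of $w(v')$ is legal whatever Black chooses in the peeks. Hence White plays $w(v')$ in $g'$, and by Lemma 11 its prefix lies in $I_{v'}$.

Both prefixes end in the base position. Under either hypothesis, the ending therefore puts $g'$ in $\hat I_{v'}$. Each $v'$ contributes at most one history to $J$, and different vertices have different lists. The contributing vertices are pairwise adjacent, so there are at most two. This proves the claim.

**The last three plies.** For such a $J$ and a refinement $x'$, let $P_J(\mathrm{b6})$ and $P_J(\mathrm{c7})$ be the probabilities, conditional on $J$, that White's next move goes to those squares.

Black can capture White's king if it goes to b7, and otherwise move to a7. White then wins only if she chose b6. If he uses b8 instead of a7, she wins only if she chose c7. Thus

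$$u^*(x'|J)\le\min\{P_J(\mathrm{b6}),P_J(\mathrm{c7})\}\le\tfrac12.\tag{$*$}$$

The first inequality is an equality if White uses only b6 and c7 and then captures when she can. Indeed, Black sees neither square and must move, and his only other move, to b7, loses against both.

Let $\delta(v)$ be the probability that $x'$ departs from the blueprint's move at $\hat I_v$. Consider an edge $vv'$, where $v$ has color $0$. By Theorem 3(3), followed by the listed ending, there is a Black infoset $J$ meeting $\hat I_v$ and $\hat I_{v'}$. Its blueprint value is $1/2$. If its margin is at least $-\eta$, then

$$\tfrac12-\eta\le P_J(\mathrm{b6})\le\frac{1-\delta(v)+\delta(v')}2,\qquad \tfrac12-\eta\le P_J(\mathrm{c7})\le\frac{1-\delta(v')+\delta(v)}2.$$

Therefore

$$|\delta(v)-\delta(v')|\le2\eta.\tag{$**$}$$

If $v$ is marked, its king cannot reach c7. Then $P_J(\mathrm{c7})\le(1-\delta(v'))/2$, so $\delta(v')\le2\eta$.

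Let $h$ be $h_0$ followed by the ending prescribed for $[0]$, which we never mark. Let $I=\hat I_{[0]}$, and let $J_0$ be Black's infoset at $h$. The closure $I^\infty$ contains $\hat I_v$ for every $v$ in the component of $[0]$. By Theorem 3(5), only $[0]$ contributes to $J_0$. So the blueprint value at $J_0$ is $0$, and by $(*)$ the margin there is at most $\delta([0])$.

Suppose that the component of $[0]$ has no mark. At every $\hat I_v$ in this component, let $x'$ choose b6 and c7 with equal probability and then capture if possible. By the claim and $(*)$, every Black infoset meeting these infosets now has value $1/2$, and had value at most $1/2$ before. All other margins are zero. So $x'$ is safe and has margin $1/2$ at $J_0$.

**Proof of Theorem 8.** Take the $n$-bit counter from Theorem 5, append a last bit that it leaves unchanged, and mark nothing. The preceding paragraph proves (1) with $J=J_0$.

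Here $V$ is a cycle of length $3\cdot2^n$. For odd $k<3\cdot2^n$, choose $v$ at distance $(k+1)/2$ from $[0]$. By Lemma 4 applied to prefixes, $\hat I_v$ is disjoint from $I^k$. So every refinement of order $k$ has $\delta(v)=0$. Summing $(**)$ along a shortest path gives $\delta([0])\le(k+1)\eta$. Since $T=O(n)$, this proves (2). ∎

**Proof of Theorem 9.** Take the machine for $\Phi$ from Appendix A.4, append a last bit that it leaves unchanged, and mark $[z^*0]$. The machine always flips the first bit, and the marked vertex has color $0$.

If $\Phi$ is false, the component of $[0]$ has no mark, so case (1) holds with $J=J_0$. If $\Phi$ is true, the component contains the mark. Every safe refinement then has $\delta=0$ at a neighbor of the marked vertex, and hence at $[0]$ by $(**)$. Its margin at $J_0$ is therefore $0$, and case (2) holds. ∎

## B Move lists

Each move is given by its origin and destination.

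**Opening.** The following 94 plies lead from the initial position to Figure 1.

```
 1. e2e4 f7f5     2. e4f5 g7g6     3. f5g6 h7g6     4. d2d4 e7e5
 5. d4e5 d7d6     6. e5d6 h8h2     7. d6c7 h2g2     8. c7b8=R g2f2
 9. b8b7 f2c2    10. b7a7 c2c1    11. f1h3 c8h3    12. g1h3 f8g7
13. a7g7 c1c8    14. d1d5 d8d5    15. h3f4 g8h6    16. f4d5 g6g5
17. h1h6 g5g4    18. h6c6 g4g3    19. g7c7 e8f8    20. e1e2 f8g8
21. c6c2 g8h8    22. b2b4 g3g2    23. b4b5 g2g1=R  24. b5b6 c8g8
25. b6b7 a8f8    26. b7b8=R f8f1  27. a2a4 f1b1    28. a4a5 g1h1
29. a5a6 h1g1    30. a6a7 g1h1    31. a7a8=R h1g1  32. a8a6 g1h1
33. c2b2 h1g1    34. d5f6 g1h1    35. f6e8 h1g1    36. c7c6 g1h1
37. c6f6 h1g1    38. e2e3 g1h1    39. e3e4 h1g1    40. e4e5 g1h1
41. e5e6 g8g2    42. e6e7 g2g1    43. e7f8 h1h7    44. a1a3 g1g7
45. a3h3 g7a7    46. h3h1 b1c1    47. b8b7 c1a1
```

**Ending.** The following 32 plies lead from Figure 1 to White's king on c6 against Black's king on a8.

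```
 1. a6a7 a1h1     2. b2b1 h1b1     3. f6b6 b1b6     4. b7b6 h7a7
 5. b6b7 a7b7     6. e8d6 h8h7     7. d6b7 h7h8     8. b7a5 h8h7
 9. a5c4 h7h8    10. f8e7 h8g8    11. e7e6 g8f8    12. c4b6 f8e8
13. b6a8 e8d8    14. e6e5 d8c8    15. e5d5 c8b8    16. d5c6 b8a8
```
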